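\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\hW}{\hat{\mathcal{W}}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\N}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\opspan}{span}
\DeclareMathOperator{\opvec}{vec}

\title{Short Proofs for the Identification of\\ Two Hidden Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fornasier, Klock, and Rauchensteiner identify a network $f(x)=1^Th(B^Tg(A^Tx))$ through a matrix space $\CW$ spanned by tensor squares of its entangled weights. Their main theorem bounds the error made when $\CW$ is estimated from finite difference Hessians. We give two short proofs of it. The first is a deterministic dimension count. It gives the theorem as stated, with probability one, and shows that the bound is informative only if its constant is specified. The second gives explicit constants of the form obtained in the original proof, and removes a logarithm and a factor $\N{B}$ from the bound. We also give short proofs of the three accompanying theorems on the recovery of single weights. Only calculus, linear algebra, and the inequalities of Jensen and Markov are used.
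\end{abstract}

\tableofcontents

\section{Introduction}

A neural network has finitely many parameters, and one would like to read them off from finitely many of its values. Differentiation is a natural tool for this purpose. The gradients of a shallow network lie in the span of its weights \cite{FSV12}, and its Hessians lie in the span of their tensor squares, from which the weights can be extracted one at a time \cite{FVD21}.

Fornasier, Klock, and Rauchensteiner \cite{FKR19} carried this approach over to two hidden layers. They introduced a space $\CW$, spanned by rank-$1$ matrices, around which the Hessians cluster. Their main result, \cite[Theorem 4]{FKR19}, bounds the distance from $\CW$ to a principal subspace $\hW$ of sampled Hessians. Its proof combines Wedin's perturbation bound, a maximal inequality in Orlicz spaces, Bernstein's inequality, the Chernoff bound for interior eigenvalues of \cite{GT11}, and a long entrywise analysis of finite differences. Three further results, \cite[Theorems 8, 13, 20]{FKR19}, concern the search for the weights within $\hW$. The method was later extended to deeper networks \cite{FFKR23} and to wide shallow ones \cite{FKMR25}. These works find the weights by the subspace power method \cite{KP19}, whose landscape is studied in \cite{FFKR23,KKP21}.

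In this paper we prove the main theorem twice.
\begin{itemize}
\item The denominator of the error bound involves the $m$-th eigenvalue of the second moment of the Hessians, where $m$ is the number of neurons. We observe that the Hessians cluster around a subspace of dimension at most $3m/4$, at the same scale that appears in the numerator. This forces the eigenvalue to be small, and the theorem follows with no concentration inequality, perturbation theory, or analysis of finite differences (Section \ref{sec:count}).
\item That argument uses the freedom which the statement leaves in its constant. The original proof yields a more specific constant, so we also prove a sharper theorem which retains it (Section \ref{sec:explicit}). As in \cite{FKR19}, we compare a residual with a singular value. The residual is now controlled by an average over the neurons instead of a maximum, so Jensen's and Markov's inequalities suffice for it. A one-line trace inequality replaces Wedin's bound, and the finite differences take one paragraph. The only other ingredient is the basic Chernoff bound for a smallest eigenvalue, proved in the Appendix.
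\end{itemize}
Section \ref{sec:recovery} treats the three recovery theorems and is not needed for either proof. No result of \cite{FKR19} is assumed anywhere.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$ and $x\otimes y=xy^T$. Euclidean and spectral norms are denoted by $\N{\cdot}$. Matrices are identified with their vectorizations, so inner products, distances, and orthogonal projections $P_{\CU}$ in matrix spaces refer to the Frobenius norm $\N{\cdot}_F$. Singular values $\sigma_k$ and eigenvalues $\lambda_k$ are listed in decreasing order. The subgaussian norm $\N{X}_{\psi_2}$ of a random vector is the infimum of all $K>0$ such that $\E\exp(\ip{a}{X}^2/K^2)\le2$ for every unit vector $a$. If it is positive and finite, it is attained, by monotone convergence.

\subsection{Networks with two hidden layers}

As in \cite[Section 2]{FKR19}, the input dimension equals the width of the first layer.

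\begin{dfn}\label{def:f}
Let $1\le m_1\le m_0$ and $m=m_0+m_1$. Let $A=(a_1|\dots|a_{m_0})\in\R^{m_0\times m_0}$ and $B=(b_1|\dots|b_{m_1})\in\R^{m_0\times m_1}$ have columns of unit norm. A network is a function
\[
f(x)=\sum_{\ell=1}^{m_1}h_\ell(p_\ell(x)),\qquad p_\ell(x)=\sum_{i=1}^{m_0}b_{i\ell}\,g_i(a_i^Tx),
\]
where $g_i,h_\ell:\R\to\R$ are three times differentiable, with $|g_i^{(k)}|\le\kappa_k$ and $|h_\ell^{(k)}|\le\eta_k$ for $k=1,2,3$.
\end{dfn}

This includes the class $\mathcal F(m_0,m_0,m_1)$ of \cite{FKR19}. We abbreviate
\[
\begin{aligned}
G_x&=\diag\big(g_i'(a_i^Tx)\big)_{i}, & D_x&=\diag\big(g_i''(a_i^Tx)\big)_{i}, & \beta&=\kappa_1\kappa_2\eta_2,\\
s_x&=\big(h_\ell'(p_\ell(x))\big)_{\ell}, & T_x&=\diag\big(h_\ell''(p_\ell(x))\big)_{\ell}, & \Lambda&=\N{A}^2\N{B}\sqrt{m_1}.
\end{aligned}
\]
Note that $\N{A}\le\N{A}_F=\sqrt{m_0}$ and $1\le\N{B}\le\N{B}_F=\sqrt{m_1}$.

\section{Approximating the space of entangled weight tensors}

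The entangled weights of \cite{FKR19} are, up to normalization, the vectors $v_\ell=AG_0b_\ell$. The space to be estimated is
\[
\CW=\opspan\{a_i\otimes a_i,\ v_\ell\otimes v_\ell : i\in[m_0],\ \ell\in[m_1]\},\qquad \dim\CW\le m.
\]
For a step size $\epsilon>0$, the Hessian $H(x)=\nabla^2f(x)$ is approximated by the matrix with entries
\[
\hat H(x)_{kn}=\epsilon^{-2}\big(f(x+\epsilon e_k+\epsilon e_n)-f(x+\epsilon e_k)-f(x+\epsilon e_n)+f(x)\big).
\]
Given independent copies $X_1,\dots,X_N$ of a random vector $X$, the estimate $\hW$ is the span of $m$ leading left singular vectors of
\[
\hat Y=N^{-1/2}\big(\opvec\hat H(X_1)\,|\,\dots\,|\,\opvec\hat H(X_N)\big).
\]
Throughout this section $f$ is as in Definition \ref{def:f}, $K=\N{X}_{\psi_2}$ is finite, and
\begin{equation}\label{eq:alpha}
\sigma_m(\Sigma)\ge\alpha>0,\qquad\text{where }\Sigma=\E\big[\opvec H(X)\otimes\opvec H(X)\big].
\end{equation}
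Since $\Sigma$ then has rank at least two, we have $m_0\ge2$ and $K>0$.

\begin{thm}[{\cite[Theorem 4]{FKR19}}]\label{thm:main}
There are $C,C_1,C_\Delta>0$, depending only on the $\kappa_k$ and $\eta_k$, and an absolute constant $c_1>0$, with the following property. Let $X$ be centered, take values in the unit ball, and satisfy \eqref{eq:alpha}. Then, for every $\epsilon>0$ for which the denominator below is positive, some subspace $\CW^*\subset\CW$ satisfies
\begin{equation}\label{eq:main}
\N{P_{\CW^*}-P_{\hW}}_F\le\frac{C_\Delta\epsilon m_1m_0^{3/2}+C\N{A}^2\N{B}^2K\sqrt{m_1\log(m_0+1)}}{\sqrt{\alpha/2}-C_\Delta\epsilon m_1m_0^{3/2}}
\end{equation}
with probability at least $1-2e^{-c_1L_1N\min\{L_1N,1\}}-me^{-L_2N}$, where
\[
L_1=K^2m_1\log(m_0+1),\qquad L_2=\alpha\big(8C_1\N{A}^4\N{B}^4m_1\big)^{-1}.
\]
\end{thm}

Positivity of the denominator is tacit in \cite{FKR19}. The proof given there produces for $C$ an absolute multiple of $\beta$. The next theorem retains this feature.

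\begin{thm}\label{thm:explicit}
Set $C_\Delta=\sqrt2\,(\kappa_3\eta_1+3\beta+\kappa_1^3\eta_3)$ and $C_1=2(\kappa_2\eta_1+\kappa_1^2\eta_2)^2$. If \eqref{eq:alpha} holds and the denominator below is positive, then
\begin{equation}\label{eq:explicit}
\N{P_{\CW}-P_{\hW}}_F\le\frac{C_\Delta\epsilon m_1m_0\N{A}+4\beta\Lambda K}{\sqrt{\alpha/2}-C_\Delta\epsilon m_1m_0\N{A}}
\end{equation}
with probability at least $1-m\exp\big(-N\alpha/(8C_1\Lambda^2)\big)$.
\end{thm}

\begin{rem}
Theorem \ref{thm:explicit} implies Theorem \ref{thm:main} with $\CW^*=\CW$ and $C=5\beta$, because $\N{A}\le\sqrt{m_0}$, $\N{B}\ge1$, and $4\le5\sqrt{\log2}$. The term containing $L_1$ is not needed, and $X$ need not be centered or bounded.
\end{rem}

\subsection{Two elementary estimates}

Let $S$ be positive semidefinite, and let $\Pi$ be the projection onto the span of $m$ leading eigenvectors of $S$. Since $S\succeq\sigma_m(S)\Pi$, every subspace $\CU$ satisfies
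\begin{equation}\label{eq:trace}
\sigma_m(S)\big(m-\tr(P_{\CU}\Pi)\big)\le\tr\big((I-P_{\CU})S\big).
\end{equation}
The first proof applies this to $S=\Sigma$, and the second to $S=\hat Y\hat Y^T$.

The chain rule gives the decomposition on which \cite{FKR19} is built,
\begin{equation}\label{eq:hessian}
H(x)=A\big[\diag(D_xBs_x)+G_xBT_xB^TG_x\big]A^T.
\end{equation}
Following that paper, we compare $G_x$ with $G_0$. For $y\in\R^{m_0}$ and a diagonal $T\in\R^{m_1\times m_1}$, put
\[
\Phi(y,T)=A\big[\diag(y)+G_0BTB^TG_0\big]A^T\in\CW,\qquad
\rho(x)=\Big(\frac1{m_1}\sum_{i,\ell}b_{i\ell}^2\ip{a_i}{x}^2\Big)^{1/2}.
\]
The map $\Phi$ is linear, and $\rho(x)^2$ is a convex combination of the numbers $\ip{a_i}{x}^2$.

\begin{lem}\label{lem:freeze}
For all $x$ we have $\N{H(x)-\Phi(D_xBs_x,T_x)}_F\le2\beta\Lambda\rho(x)$.
\end{lem}
\begin{proof}
The matrix $E=(G_x-G_0)B$ has entries $|E_{i\ell}|\le\kappa_2|\ip{a_i}{x}b_{i\ell}|$, so $\N{E}_F\le\kappa_2\sqrt{m_1}\rho(x)$. The difference to be estimated is $A[ET_xB^TG_x+G_0BT_xE^T]A^T$, and each term in the bracket has Frobenius norm at most $\kappa_1\eta_2\N{B}\N{E}_F$.
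\end{proof}

\subsection{A dimension count: Proof of Theorem \ref{thm:main}}\label{sec:count}

\begin{prop}\label{prop:alpha}
With $C_*=3\kappa_3\eta_1+10\beta$ we have
\[
\sqrt{m\alpha}\le C_*\N{A}^2\N{B}^2K\sqrt{m_1\log(m_0+1)}.
\]
\end{prop}
\begin{proof}
If $m_0\ge2m_1$, let $\CS=\R^{m_1}$ and $\bar s_x=s_x$. Otherwise let $\CS=\opspan\{s_0\}$ and $\bar s_x=s_0$. Write $t=\N{A^Tx}_\infty$, and note that $\N{s_x-s_0}\le\eta_2\N{B}\kappa_1\sqrt{m_0}\,t$. In both cases, therefore,
\[
\bar s_x\in\CS,\qquad\dim\CS\le m_0/2,\qquad\N{s_x-\bar s_x}\le\kappa_1\eta_2\N{B}\sqrt{2m_1}\,t.
\]
The subspace $\CU=\{\Phi(D_0Bs,T):s\in\CS,\ T\text{ diagonal}\}$ has dimension at most $m_0/2+m_1\le3m/4$. Moreover,
\[
\begin{aligned}
\N{D_xBs_x-D_0B\bar s_x}&\le\N{D_x-D_0}\N{B}\N{s_x}+\kappa_2\N{B}\N{s_x-\bar s_x}\\
&\le(\kappa_3\eta_1+\sqrt2\beta)\N{B}^2\sqrt{m_1}\,t.
\end{aligned}
\]
Together with Lemma \ref{lem:freeze} and $\rho(x)\le t$, this gives $\dist(H(x),\CU)\le C_0\Lambda\N{B}t$, where $C_0=\kappa_3\eta_1+(2+\sqrt2)\beta$. We apply \eqref{eq:trace} to $\Sigma$ and use $\tr(P_{\CU}\Pi)\le\dim\CU$ to obtain
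\[
\frac{m\alpha}{4}\le\tr\big((I-P_{\CU})\Sigma\big)=\E\dist(H(X),\CU)^2\le C_0^2\Lambda^2\N{B}^2\,\E\N{A^TX}_\infty^2.
\]
By Jensen's inequality,
\[
\E\N{A^TX}_\infty^2\le K^2\log\sum_{i=1}^{m_0}\E e^{\ip{a_i}{X}^2/K^2}\le K^2\log(2m_0)\le2K^2\log(m_0+1).
\]
The claim follows from $\sqrt8\,C_0\le C_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\CW^*=\CW$, $C=C_*$, and any $C_\Delta,C_1,c_1>0$. By Proposition \ref{prop:alpha}, the right hand side of \eqref{eq:main} is at least $\sqrt{m\alpha}/\sqrt{\alpha/2}=\sqrt{2m}$. On the other hand, for every sample,
\begin{equation}\label{eq:proj}
\N{P_{\CW}-P_{\hW}}_F^2=\dim\CW+m-2\tr(P_{\CW}P_{\hW})\le2\big(m-\tr(P_{\CW}P_{\hW})\big)\le2m.
\end{equation}
Thus \eqref{eq:main} holds with probability one.
\end{proof}

\begin{rem}\label{rem:trivial}
For $C\ge C_*$, the bound \eqref{eq:main} is thus satisfied by every $m$-dimensional space $\hW$. It can say something about the estimator only for a smaller constant, such as $C=5\beta$ when $\beta$ is small compared with $\kappa_3\eta_1$. This is the reason for proving Theorem \ref{thm:explicit}, whose proof does not use Proposition \ref{prop:alpha}.
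\end{rem}

\subsection{Explicit constants: Proof of Theorem \ref{thm:explicit}}\label{sec:explicit}

\begin{lem}\label{lem:fd}
For all $x$ we have $\N{\hat H(x)-H(x)}_F\le\xi:=C_\Delta\epsilon m_1m_0\N{A}/\sqrt2$.
\end{lem}
\begin{proof}
Let $r_k$ be the norm of the $k$-th row of $A$, so that $|a_{ki}|\le r_k\le\N{A}$ and $\sum_kr_k^2=m_0$. For $j=1,2,3$, the Cauchy--Schwarz inequality gives
\[
|\partial_{k_1}\cdots\partial_{k_j}p_\ell|\le\kappa_j\sum_i|b_{i\ell}a_{k_1i}\cdots a_{k_ji}|\le\kappa_jr_{k_1}\cdots r_{k_j}.
\]
By the chain rule, $|\partial_q\partial_k\partial_nf|\le cm_1\N{A}r_kr_n$ with $c=\kappa_3\eta_1+3\beta+\kappa_1^3\eta_3$. The entry $\hat H(x)_{kn}$ is the mean of $\partial_k\partial_nf(x+se_k+te_n)$ over $(s,t)\in[0,\epsilon]^2$, and $s+t$ has mean $\epsilon$. Hence it differs from $H(x)_{kn}$ by at most $c\epsilon m_1\N{A}r_kr_n$. The matrix $(r_kr_n)_{k,n}$ has Frobenius norm $m_0$.
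\end{proof}

We also use the standard matrix Chernoff bound \cite{AW02,Tro12}. The Appendix contains a proof.

\begin{lem}\label{lem:chernoff}
Let $y_1,\dots,y_N\in\R^m$ be independent random vectors with $\N{y_j}\le1$ and $\E\,y_jy_j^T\succeq aI$, where $a>0$. Then $\lambda_m(\sum_jy_jy_j^T)\ge Na/2$ with probability at least $1-me^{-Na/8}$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Define $Y$ like $\hat Y$, with $H$ in place of $\hat H$. By Lemma \ref{lem:fd}, $\N{\hat Y-Y}_F\le\xi$. Suppose that
\begin{equation}\label{eq:events}
\frac1N\sum_{j=1}^N\rho(X_j)^2\le2K^2\qquad\text{and}\qquad\sigma_m(Y)\ge\sqrt{\alpha/2}.
\end{equation}
Then $\sigma_m(\hat Y)\ge\sqrt{\alpha/2}-\xi>0$, and Lemma \ref{lem:freeze} gives $\N{(I-P_{\CW})Y}_F\le2\sqrt2\beta\Lambda K$. By the first inequality in \eqref{eq:proj}, and by \eqref{eq:trace} for $S=\hat Y\hat Y^T$,
\[
\N{P_{\CW}-P_{\hW}}_F\le\frac{\sqrt2\,\N{(I-P_{\CW})\hat Y}_F}{\sigma_m(\hat Y)}\le\frac{\sqrt2\,\xi+4\beta\Lambda K}{\sqrt{\alpha/2}-\xi}.
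\]
This implies \eqref{eq:explicit}, and it remains to estimate the probability of \eqref{eq:events}.

Since $\rho(X)^2$ is a convex combination of the $\ip{a_i}{X}^2$, we have $\E e^{\rho(X)^2/K^2}\le2$. By Markov's inequality, the first condition fails with probability at most $(2e^{-2})^N\le e^{-N}$.

For the second, \eqref{eq:hessian} gives $\N{H(x)}_F\le R:=(\kappa_2\eta_1+\kappa_1^2\eta_2)\Lambda$. In particular $\alpha\le R^2$. Let the columns of $U$ be $m$ orthonormal leading eigenvectors of $\Sigma$, and apply Lemma \ref{lem:chernoff} to $y_j=U^T\opvec H(X_j)/R$ with $a=\alpha/R^2$. As $\sigma_m(Y)\ge\sigma_m(U^TY)$, the second condition fails with probability at most $mp^2$, where
\[
p=e^{-N\alpha/(16R^2)}=e^{-N\alpha/(8C_1\Lambda^2)}.
\]
We may assume $mp\le1$. Since $e^{-N}\le p^2$, the total failure probability is at most $(m+1)p^2\le(mp)^2\le mp$.
\end{proof}

\section{Recovery of the individual weights}\label{sec:recovery}

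From now on the network plays no role. Let $w_1,\dots,w_m\in\R^n$ be unit vectors, for instance the $a_i$ and the normalized $v_\ell$, with
\begin{equation}\label{eq:frame}
\sum_{j=1}^m\ip{w_j}{x}^2\le(1+\nu)\N{x}^2\qquad\text{for all }x,
\end{equation}
where $0\le\nu<1$. Put $W_j=w_j\otimes w_j$ and $\CW=\opspan\{W_j:j\in[m]\}$. Let $\hW$ be any space of symmetric matrices with $\N{P_{\CW}-P_{\hW}}\le\delta$. The choice $\delta=\N{P_{\CW}-P_{\hW}}_F$ of \cite{FKR19} is admissible.

By \eqref{eq:frame} we have $\sum_{j\ne i}\ip{w_i}{w_j}^2\le\nu$. Diagonal dominance then shows that the Gram matrix of the $W_j$ is at least $(1-\nu)I$. Hence, for all $\tau\in\R^m$ and all matrices $Z$,
\begin{equation}\label{eq:riesz}
(1-\nu)\N{\tau}^2\le\Big\lVert\sum_j\tau_jW_j\Big\rVert_F^2,\qquad(1-\nu)\N{P_{\CW}Z}_F^2\le\sum_j\ip{Z}{W_j}^2.
\end{equation}

\subsection{Recovery from a spectral gap}

\begin{thm}\label{thm:gap}
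Let $\nu\le3/4$, and let $M\in\hW$ have $\N{M}_F=1$ and eigenvalues satisfying $\lambda_1>\max\{\delta,\lambda_2\}$. Then a unit eigenvector $u$ for $\lambda_1$ satisfies
\[
\min_{j\in[m],\,s=\pm1}\N{sw_j-u}\le\sqrt8\,\frac{\sqrt\nu+\nu+\delta}{\lambda_1-\lambda_2}.
\]
\end{thm}

This contains \cite[Theorem 8]{FKR19}, which has stronger hypotheses and the numerator $c_r^{-1/2}\sqrt\nu+\nu+2\delta$, with a lower Riesz constant $c_r\le1$. We select the weight in the same way as that paper.

\begin{proof}
Write $P_{\CW}M=\sum_j\tau_jW_j$, with $\tau_1=\max_j\tau_j$ after relabeling. Then $\N{\tau}\le2$ by \eqref{eq:riesz}, and $\N{M-P_{\CW}M}\le\delta$. From $0<\lambda_1-\delta\le\tau_1\sum_j\ip{w_j}{u}^2$ we get $\tau_1>0$ and $\lambda_1-\tau_1\le2\nu+\delta$. By Cauchy--Schwarz, the vector
\[
r=Mw_1-\tau_1w_1=\sum_{j\ne1}\tau_j\ip{w_j}{w_1}w_j+(M-P_{\CW}M)w_1
\]
has norm at most $2\sqrt\nu+\delta$. For $z=w_1-\ip{w_1}{u}u$ it follows that
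\[
(\lambda_1-\lambda_2)\N{z}^2\le z^T(\lambda_1I-M)w_1=(\lambda_1-\tau_1)\N{z}^2-\ip{z}{r}\le2(\sqrt\nu+\nu+\delta)\N{z}.
\]
Finally, $\min_{s=\pm1}\N{sw_1-u}^2=2-2|\ip{w_1}{u}|\le2\N{z}^2$.
\end{proof}

\subsection{The nonlinear program: a dichotomy for local maximizers}

Matrices with a large spectral gap are sought in \cite{FVD21,FKR19} by solving
\begin{equation}\label{eq:program}
\max\N{M}\quad\text{subject to}\quad M\in\hW,\quad\N{M}_F\le1.
\end{equation}

\begin{thm}\label{thm:dichotomy}
If $\nu\le1/24$, every local maximizer $M$ of \eqref{eq:program} satisfies
\[
\N{M}^2\ge1-(6\delta+4\nu)^2\qquad\text{or}\qquad\N{M}^2\le12\delta.
\]
\end{thm}

With $\theta=38\delta+13\nu$, \cite[Theorem 13]{FKR19} asserts that $\N{M}^2\ge1-\theta$ or $\N{M}^2\le\theta$, provided that $\theta<1/4$ and the leading eigenvalue is simple. This follows from Theorem \ref{thm:dichotomy}, since $\theta<1/4$ gives $\nu<1/52$ and $(6\delta+4\nu)^2\le\theta$.

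We pass from matrices to unit vectors $v$, as in \cite{KP19,FFKR23}, and consider
\[
d(v)=\dist(v\otimes v,\hW)=\N{Q(v\otimes v)}_F,\qquad Q=I-P_{\hW}.
\]
The function $1-d^2$ is the objective of the subspace power method. Its optimality conditions, rederived in \eqref{eq:opt}, appear in \cite[Proposition 3]{KKP21}. Under different smallness assumptions, \cite[Theorem 7]{KKP21} also counts and locates its large local maxima. Our shortcut is the next inequality, which holds for any space $\hW$ of symmetric matrices and involves no frame.

\begin{lem}\label{lem:local}
If $u$ is a local minimizer of $d$ on the unit sphere, then every unit vector $w$ satisfies
\[
d(u)\le1-\ip{u}{w}^2+2d(w).
\]
\end{lem}
\begin{proof}
We may assume $d(u)\ge d(w)$. Write $w=cu+z$ with $z\perp u$, and put $s=\N{z}^2=1-c^2$. The matrices $U=u\otimes u$, $V=u\otimes z+z\otimes u$, and $Z=z\otimes z$ are mutually orthogonal, and $W:=w\otimes w=c^2U+cV+Z$. Minimality along $u+tz$ means that
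\[
\N{Q(U+tV+t^2Z)}_F^2\ge d(u)^2(1+st^2)^2
\]
for small $|t|$. The coefficients of $t$ and $t^2$ give
\begin{equation}\label{eq:opt}
\ip{QU}{V}=0,\qquad\N{QV}_F^2+2\ip{QU}{Z}\ge2s\,d(u)^2.
\end{equation}
Here $\ip{QU}{Z}=\ip{QU}{QW}-c^2d(u)^2\le d(u)d(w)-c^2d(u)^2$, and so
\[
\N{QV}_F^2\ge2d(u)\big(d(u)-d(w)\big)\ge2\big(d(u)-d(w)\big)^2.
\]
On the other hand, $QV\perp QU$ and $V+c^3U=cW+sV-cZ$. Therefore
\[
\N{QV}_F\le\N{Q(V+c^3U)}_F\le d(w)+\N{sV-cZ}_F=d(w)+s\sqrt{2s+c^2}\le d(w)+\sqrt2\,s.
\]
The two estimates yield $d(u)\le s+(1+2^{-1/2})d(w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
We may assume $\lambda:=\N{M}>0$ and, after a change of sign, $\lambda=u^TMu$ for a unit vector $u$. The linear function $M'\mapsto u^TM'u$ is dominated by $\N{M'}$, with equality at $M$. It thus has a local, and hence global, maximum on the unit ball of $\hW$ at $M$. Consequently $\N{M}_F=1$, $P_{\hW}(u\otimes u)=\lambda M$, and $d(u)^2=1-\lambda^2$.

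For a unit vector $v$ near $u$, the matrix $M_v=P_{\hW}(v\otimes v)/\N{P_{\hW}(v\otimes v)}_F$ is near $M$. Hence $\N{P_{\hW}(v\otimes v)}_F=v^TM_vv\le\lambda$, which says that $u$ is a local minimizer of $d$.

Let $q=\max_j\ip{u}{w_j}^2$. By \eqref{eq:riesz} and \eqref{eq:frame},
\[
\lambda^2-\delta\le\N{P_{\CW}(u\otimes u)}_F^2\le\frac1{1-\nu}\sum_j\ip{u}{w_j}^4\le\frac{1+\nu}{1-\nu}\,q,
\]
so $q\ge(1-2\nu)\lambda^2-\delta$. Write $d=d(u)$. Since $d(w_j)\le\delta$, Lemma \ref{lem:local} gives $d\le1-q+2\delta$, and thus
\[
d(1-d)\le2\nu\lambda^2+3\delta.
\]
If $d\le1/2$, then $d\le4\nu+6\delta$, which is the first alternative. If $d>1/2$, then $d(1-d)=\lambda^2d/(1+d)\ge\lambda^2/3$, and $2\nu\le1/12$ gives $\lambda^2\le12\delta$.
\end{proof}

\subsection{Limit points of the projected gradient ascent}

Fix $\gamma>0$ and $M_0\in\hW$ with $\N{M_0}_F=1$. With $u_j$ a unit eigenvector for $\lambda_1(M_j)$, the iteration of \cite{FKR19} reads
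\begin{equation}\label{eq:iteration}
n_jM_{j+1}=M_j+\gamma P_{\hW}(u_j\otimes u_j),
\end{equation}
where $n_j$ is the Frobenius norm of the right hand side. The usual sufficient increase argument for gradient methods applies to it directly.

\begin{thm}\label{thm:iteration}
If $\lambda_1(M_0)>0$, then $\lambda_1(M_j)$ is nondecreasing and $\sum_j\N{M_{j+1}-M_j}_F^2\le\gamma$. Every limit point $M$ has a unit eigenvector $u$ for $\lambda_1(M)$ with $P_{\hW}(u\otimes u)=\lambda_1(M)M$.
\end{thm}
\begin{proof}
If $\lambda_1(M_j)>0$, pairing \eqref{eq:iteration} with $M_j$ shows that $n_j\ge1$. Then
\[
\begin{aligned}
\gamma\big(\lambda_1(M_{j+1})-\lambda_1(M_j)\big)&\ge\gamma\ip{u_j\otimes u_j}{M_{j+1}-M_j}\\
&=\ip{n_jM_{j+1}-M_j}{M_{j+1}-M_j}=\tfrac{n_j+1}{2}\N{M_{j+1}-M_j}_F^2.
\end{aligned}
\]
Induction and summation prove the first two claims. Given a limit point $M$, pass to a subsequence along which $(M_j,u_j,n_j)\to(M,u,\bar n)$. Then $Mu=\lambda_1(M)u$ and $\bar nM=M+\gamma P_{\hW}(u\otimes u)$. Pairing with $M$ gives $\bar n=1+\gamma\lambda_1(M)$, and the last claim follows.
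\end{proof}

Limit points exist by compactness. If $\lambda_1(M_0)>1/\sqrt2$, then $\lambda_1(M)$ is simple and equals $\N{M}$. In that case $M$ is a fixed point of \eqref{eq:iteration}, and it satisfies the first order condition $u^TZu=\lambda_1(M)\ip{Z}{M}$ of \eqref{eq:program} for all $Z\in\hW$. This is \cite[Theorem 20]{FKR19}.

\section{Open problems}

(i) It is asked in \cite[Section 5]{FKR19} how $\alpha$ depends on the architecture and on the sampling distribution. Proposition \ref{prop:alpha} gives an upper bound. It shows that the right hand side of \eqref{eq:main} is at least $(C/C_*)\sqrt{2m}$, so for fixed activation functions it does not become small when $m_0\gg m_1$. The corresponding lower bound for \eqref{eq:explicit} is smaller only by a factor of order $\N{B}\sqrt{\log(m_0+1)}$. This is a limitation of the estimates, and it does not say that the estimator fails. An error bound which explains the experiments of \cite{FKR19} presumably has to use more of the spectrum of $\Sigma$.

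\medskip\noindent
(ii) Theorem \ref{thm:iteration} does not show that a randomly initialized iteration reaches the first alternative of Theorem \ref{thm:dichotomy}. This question from \cite{FKR19} is not settled here.

\appendix
\section{Appendix}

The following is the trace exponential argument of Ahlswede and Winter \cite{AW02}. It needs only a rank-$1$ case of the Golden--Thompson inequality, which we check directly.

\begin{proof}[Proof of Lemma \ref{lem:chernoff}]
Let $Z$ be symmetric and $\N{y}\le1$. Put $Z_t=Z-tyy^T$ and $\psi(t)=y^Te^{Z_t}y=-\frac{d}{dt}\tr e^{Z_t}$. H\"older's inequality in an eigenbasis of $Z_t$ gives $y^Te^{sZ_t}y\le\psi(t)^s$ for $0<s<1$. By Duhamel's formula for the derivative of the matrix exponential,
\[
\psi'(t)=-\int_0^1\big(y^Te^{sZ_t}y\big)\big(y^Te^{(1-s)Z_t}y\big)\,ds\ge-\psi(t).
\]
Hence $\psi(t)\ge e^{-t}\psi(0)$ for $t\ge0$, and integration over $[0,1]$ yields
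\[
\tr e^{Z-yy^T}\le\tr e^Z-c\,y^Te^Zy,\qquad c=1-1/e.
\]
Let $S_j=\sum_{i\le j}y_iy_i^T$. Taking $Z=-S_{j-1}$ and $y=y_j$, we obtain by independence $\E\tr e^{-S_j}\le(1-ca)\E\tr e^{-S_{j-1}}$. Thus $\E\tr e^{-S_N}\le me^{-cNa}$. By Markov's inequality and $c-1/2>1/8$,
\[
\mathbb P\big(\lambda_m(S_N)\le Na/2\big)\le e^{Na/2}\,\E\tr e^{-S_N}\le me^{-Na/8}.\qedhere
\]
\end{proof}

\end{document}
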